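# Doubly Robust Wild Bootstrap Inference for Linear Regressions with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With few covariates, the wild bootstrap is valid if either the errors are independent or the regressor of interest is independently assigned. We ask whether this double protection can be kept when the number of covariates is proportional to the sample size. The modified wild bootstrap of Li (2025) loses it: under random assignment, its null rejection probability can be arbitrarily close to one. We give a closed-form adjustment factor that restores it for every design with leverage bounded away from one, at no cost in local power. We also show that the new procedure is as robust as possible. Over a natural family of models with uncorrelated scores, it has correct asymptotic size whenever any test that agrees with OLS on i.i.d. data does. This happens exactly when the product of the dependence in the errors, the dependence in the regressor and the ratio of covariates to observations tends to zero.

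## 1 Introduction

A standard error for a regression coefficient can be justified in two ways. One can condition on the regressor and assume that the errors are independent. Alternatively, one can condition on the errors and assume that the regressor was assigned independently across units. With few controls the researcher need not choose. Either assumption makes the scores uncorrelated, which is what the Eicker–White estimator and the wild bootstrap rely on. Barrios et al. (2012) and Chetverikov et al. (2023) show that random assignment removes the need to account for correlated errors. Shah and Bühlmann (2023) derive a double protection of this kind for the homoskedastic $t$-test from its symmetry in the regressor and the outcome. See also Hounyo and Hwang (2026) on the bootstrap under random assignment, and *Two Routes to Validity* (2026).

When the number of covariates $q_n$ is proportional to the sample size $n$, the Eicker–White estimator is inconsistent. Cattaneo et al. (2018) correct it when leverage stays below one half. Jing and Mikusheva (2026) extend this correction to known patterns of error dependence, under an eigenvalue condition on the design. The cross-fit approach of Kline et al. (2020) and Jochmans (2022) only needs leverage bounded away from one. Li (2025) uses it to rescale the wild bootstrap residuals. All of these procedures are justified in the first of the two ways.

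To our knowledge, it has not been asked whether a single procedure can retain both justifications under heteroskedasticity and many covariates. The question is suggested by Li's adjustment factor, whose denominator is symmetric in the regressor and the outcome but whose numerator is not. We obtain three results.

1. The asymmetry matters. With a randomly assigned regressor, the tests of Jochmans and Li can have limiting size arbitrarily close to one (Proposition 1).
2. A symmetric numerator is exactly unbiased under either justification. The resulting bootstrap is valid under either one, over the same range of leverage as Li's (Theorem 1).
3. With many covariates, uncorrelated scores are no longer enough. We characterize when valid OLS inference is possible and show that the new bootstrap is valid in all such cases (Theorem 2). We also bound the power of arbitrary tests that rely on uncorrelated scores alone (Theorem 3).

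## 2 Model and Setup

Write the regression in vector form as
$$y=x\beta+W\gamma+u,$$
where $x\in\mathbb R^n$ is the regressor of interest and the $n\times q_n$ matrix $W$ is treated as fixed. Let $P$ be the projection on the columns of $W$, and put $M=I-P$ and $d_i=M_{ii}$. To test $H_0:\beta=\beta_0$, define
$$z=y-x\beta_0,\qquad \hat v=Mx,\qquad \tilde u=Mz,\qquad S=x'Mz.$$
The OLS estimator satisfies $\hat\beta_n-\beta_0=S/\|\hat v\|^2$, and $S$ is symmetric in $x$ and $z$.

Suppose that, given $x$, the entries of $z$ are uncorrelated with variances $\sigma_i^2$ and a mean that is linear in $W$. Then $S$ has conditional mean zero and variance $\sum_i\hat v_i^2\sigma_i^2$. Suppose instead that, given $z$, the entries of $x$ are uncorrelated with variances $s_i^2$ and a mean that is linear in $W$. Then $S$ has conditional mean zero and variance $\sum_i\tilde u_i^2s_i^2$. In the second case the errors may be dependent, and the outcome may be nonlinear in the covariates.

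Li (2025) multiplies the wild bootstrap residuals by $a_n=(\max\{\acute\Sigma_n,1/n\}/\hat\Sigma_n)^{1/2}$, where
$$\acute\Sigma_n=\sum_i\hat v_i^2\,y_i\tilde u_i/d_i,\qquad \hat\Sigma_n=\sum_i\hat v_i^2\tilde u_i^2 .$$
The statistic being bootstrapped is the $t$-ratio of Jochmans (2022). It divides $S$ by the square root of the version of $\acute\Sigma_n$ that uses unrestricted residuals. Both constructions target only the first of the two variances.

## 3 Symmetric Wild Bootstrap Procedure

For $b\in\mathbb R^n$, let $\psi_i(b)=b_i(Mb)_i/d_i$. Define
$$\check\Sigma(x,z)=\sum_i\hat v_i^2\,\psi_i(z)+\sum_i\tilde u_i^2\,\psi_i(x)-\sum_{i,j}M_{ij}^2\,\psi_i(x)\,\psi_j(z). \tag{1}$$
The procedure is as follows.

**Step 1:** Compute $\tilde u$, $\check\Sigma_n=\max\{\check\Sigma(x,z),1/n\}$ and $\check t_n=S/\check\Sigma_n^{1/2}$.

**Step 2:** Draw i.i.d. weights $\omega_i^*$ and set $u_i^*=\check a_n\omega_i^*\tilde u_i$, where $\check a_n=(\check\Sigma_n/\hat\Sigma_n)^{1/2}$.

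**Step 3:** Set $z^*=Pz+u^*$, so that the bootstrap outcome is $y^*=x\beta_0+z^*$.

**Step 4:** Compute $\check t_n^*$ by applying Step 1 to $(x,z^*)$.

**Step 5:** Reject $H_0$ if $|\check t_n|$ exceeds the $1-\alpha$ quantile of the bootstrap distribution of $|\check t_n^*|$.

We make three comments.

**Comment 1.** The estimator (1) is exactly unbiased in both situations of Section 2. In the first, $E[\psi_j(z)\mid x]=\sigma_j^2$ and $E[\tilde u_i^2\mid x]=\sum_jM_{ij}^2\sigma_j^2$. The last two terms of (1) therefore cancel in expectation for every $x$, and the first has mean $\sum_i\hat v_i^2\sigma_i^2$. The second situation follows from $\check\Sigma(x,z)=\check\Sigma(z,x)$. Without controls, (1) reduces to $\hat\Sigma_n$.

**Comment 2.** The products $\psi_i$ are due to Kline et al. (2020) and Jochmans (2022), and the use of symmetry follows Shah and Bühlmann (2023). The pattern of adding two estimators and subtracting a third is familiar from augmented inverse probability weighting (Robins et al., 1994) and two-way clustering (Cameron et al., 2011).

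**Comment 3.** Let $K=(M_{ij}^2)$. With the null imposed, the estimator of Cattaneo et al. (2018) is $\sum_{i,j}(K^{-1})_{ij}\hat v_i^2\tilde u_j^2$. It is also symmetric, and hence also unbiased in both situations. However, it can be inconsistent under our assumptions even when $K$ is invertible (Appendix A). Formula (1) does not invert $K$.

## 4 Asymptotic Theory

Fix a constant $L\ge3$. We call a random vector $b\in\mathbb R^n$ *regular* if $b=\mu+\Gamma\zeta$, where:

- $\mu$ and $\Gamma$ are nonrandom, $M\mu=0$, and the eigenvalues of $\Omega=\Gamma\Gamma'$ lie in $[1/L,L]$;
- $E\zeta=0$, $E\zeta\zeta'=I$ and $E\zeta_k^4\le L$;
- the entries of $\zeta$ can be split into independent groups of size at most $L$.

The matrix $\Gamma$ need not be square. Regularity given a $\sigma$-field refers to the conditional law.

**Assumption 1.** $\min_i d_i\ge\underline d$ for a constant $\underline d>0$.

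**Assumption 2.** Let $z^0=y-x\beta$. At least one of the following holds.

(a) Given $x$, the vector $z^0$ is regular with a diagonal $\Gamma$, and its mean satisfies $\max_i|\mu_i|=o_p(\sqrt n)$. Also, $\sum_i\{x_i^4+(Mx)_i^4\}=O_p(n)$ and $n/\|Mx\|^2=O_p(1)$.

(b) Condition (a) holds with $x$ and $z^0$ interchanged.

**Assumption 3.** The weights $\omega_i^*$ are independent of the data, with mean zero, variance one and a finite fourth moment.

Let $\Sigma_n$ be the variance of $x'Mz^0$ given $x$ in case (a), and given $z^0$ in case (b). Let $F_n$ be the cdf of $\check t_n$, and $F_n^*$ the bootstrap cdf of $\check t_n^*$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\beta=\beta_0+h/\sqrt n$ for a fixed $h$. Then $\check\Sigma_n/\Sigma_n\to_p1$,*
$$\check t_n-\frac{h\|\hat v\|^2}{\sqrt{n\Sigma_n}}\to_dN(0,1),\qquad \sup_c|F_n^*(c)-\Phi(c)|=o_p(1).$$
*In particular, $\sup_c|F_n(c)-F_n^*(c)|=o_p(1)$ under $H_0$.*

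The test thus has the size and local power of the infeasible OLS test that knows which case applies and knows $\Sigma_n$.

We next ask whether both $x$ and $z$ may be dependent, as long as the scores remain uncorrelated. For $\delta_x,\delta_z\in[0,L^2]$, let $\mathcal P_n(\delta_x,\delta_z)$ be the set of null laws with the following properties. The vectors $x$ and $z$ are regular and independent of each other. The mean $\mu$ of each satisfies
$$n^{-1}\sum_i\mu_i^4\le L^4. \tag{2}$$
The off-diagonal parts $O_x$ and $O_z$ of their covariance matrices satisfy
$$(O_x)_{ij}(O_z)_{ij}=0\ \text{ for all } i,j,\qquad \|O_x\|_F^2\le n\delta_x,\qquad \|O_z\|_F^2\le n\delta_z. \tag{3}$$
The first condition in (3) says that the scores $(x_i-Ex_i)(z_i-Ez_i)$ are uncorrelated. For example, the regressor may be correlated over time and the errors across units. The other two conditions measure the dependence on each side, and the value $L^2$ imposes no restriction.

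Let $c_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\phi_n^0=1\{|S|>c_\alpha\sqrt{n-q_n}\}$. A sequence of possibly randomized tests $\phi_n$ *agrees with OLS* if $E|\phi_n-\phi_n^0|\to0$ when all entries of $x$ and $z$ are i.i.d. $N(0,1)$. Every two-sided test that combines OLS with a consistent standard error or a consistent bootstrap has this property.

**Theorem 2.** *Let Assumptions 1 and 3 hold. For any sequences $\delta_{x,n},\delta_{z,n}\in[0,L^2]$, the following are equivalent.*

(i) $\delta_{x,n}\,\delta_{z,n}\,q_n/n\to0$.

(ii) *The rejection probability of Steps 1–5 tends to $\alpha$ uniformly over $\mathcal P_n(\delta_{x,n},\delta_{z,n})$.*

(iii) *Some sequence of tests agrees with OLS and satisfies $\limsup_n\sup_{\mathcal P_n(\delta_{x,n},\delta_{z,n})}E\phi_n\le\alpha$.*

There are therefore three routes to valid inference: a nearly uncorrelated regressor, nearly uncorrelated errors, or few covariates. The symmetric bootstrap uses whichever is available.

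The last result covers tests that need not agree with OLS. Consider the Gaussian alternatives
$$x=W\pi+V,\qquad y=x(\beta_0+h/\sqrt n)+W\gamma+u, \tag{4}$$
where $V$ and $u$ are independent $N(0,I)$. Let $\Pi_n(h)$ be the infimum of the power of $\phi_n$ over all $W\pi$ and $W\gamma$ that satisfy (2).

**Theorem 3.** *Let $\min_iP_{ii}\ge\underline p>0$ and $L\ge9$. If $\limsup_n\sup_{\mathcal P_n(L^2,L^2)}E\phi_n\le\alpha$, then, with $Z\sim N(0,1)$,*
$$\limsup_nE\,\Pi_n\!\left(\frac{\underline p\sqrt L}{48}\,Z\right)\le\alpha+\frac1{48\sqrt L}.$$

A test that relies only on uncorrelated scores therefore needs $|h|$ of order $\sqrt L$ to have appreciable power. By contrast, when $q_n/n\to0$, Theorems 1 and 2 show that there is no loss for any $L$.

We have not optimized the constants, but the order $\sqrt L$ is sharp under Assumption 1. It is attained by rejecting when $|S|>c_\alpha\sqrt L\,\|\hat v\|$, a test whose validity does not use (3) at all. So when all leverages are bounded away from zero, knowing that the scores are uncorrelated improves the detectable effect by at most a constant factor.

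## 5 An Analytical Example

We report exact limits in place of simulations. Consider a panel with $N\to\infty$ units and three periods, where $W$ contains the unit dummies. Thus $q_n/n=1/3$. Let $\beta=\beta_0=0$, $\gamma=0$, and
$$(x_{j1},x_{j2},x_{j3})=(2\xi_{j1},\xi_{j2},\xi_{j3}),\qquad (u_{j1},u_{j2},u_{j3})=f_j\,(\kappa,1,1).$$
Here $\kappa\in[0,1/2)$, and all $\xi_{jt}$ and $f_j$ are independent random signs. The regression is correctly specified, all variables are bounded, and the regressor is randomly assigned.

**Proposition 1.** *In this design, under Assumption 3, the null rejection probabilities of the tests of Jochmans (2022) and Li (2025) both tend to*
$$2\Phi\left(-c_\alpha\sqrt{\frac{1-2\kappa}{2(1-\kappa)}}\right),$$
*which approaches one as $\kappa\uparrow1/2$. The rejection probability of Steps 1–5 tends to $\alpha$.*

| $\kappa$ | 0 | 0.25 | 0.40 | 0.45 | 0.49 |
|---|---|---|---|---|---|
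| Jochmans (2022), Li (2025) | 0.166 | 0.258 | 0.424 | 0.555 | 0.784 |
| Symmetric wild bootstrap | 0.050 | 0.050 | 0.050 | 0.050 | 0.050 |

*Table 1: Limiting null rejection probabilities at the 5% level.*

A researcher who knew this dependence structure could cluster by unit. The symmetric bootstrap needs no such knowledge.

## 6 Conclusion

A symmetric adjustment factor makes the wild bootstrap with many covariates valid under either independent errors or independent assignment. Within the models of Theorem 2, no test that agrees with OLS is valid more widely. Our results are of first order and, like those of Li (2025), concern a constant coefficient. With heterogeneous treatment effects, the errors depend on the assignment and Assumption 2(b) generally fails. Whether a version of (1) is conservative in that case is left open.

---

# Supplementary Appendix

Appendix A discusses the assumptions. Appendix B proves Theorem 1, Appendix C proves Theorems 2 and 3, and Appendix D proves Proposition 1.

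We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $H_{i\cdot}$ for row $i$ of a matrix $H$. The constant $C$ depends only on $L$, $\underline d$ and $E\omega_i^{*4}$. The notation $X_n\asymp_pn$ means that $X_n$ is positive with probability tending to one and that $X_n/n$ and $n/X_n$ are $O_p(1)$. Conditional moment bounds are turned into bounds in probability by Markov's inequality.

## A Discussion on Assumptions

Assumption 1 implies $n-q_n\ge\underline dn$, and it allows $q_n/n$ to have any limit below one.

Assumption 2(a) parallels the conditions of Jochmans (2022) and Li (2025), including their bound on the mean and their groups of bounded size. We add a fourth-moment condition on $x$ and take the constants to be nonrandom. Their approximation errors can be accommodated. By Lemma 3 below, Theorem 1 still holds if a vector $e$ with $\|e\|=O_p(1)$ and $\hat v'e=o_p(\sqrt n)$ is added to $y$.

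Assumption 2(b) covers independent binary treatments with a constant effect and unknown propensities that are linear in $W$ and bounded away from zero and one. The untreated outcomes $z^0$ may then be any array that satisfies the two sample-moment conditions.

To verify the claim in Comment 3, arrange the observations in $n/2$ pairs. Let $W$ span the vectors that are constant within pairs and sum to zero, so that $d_i=d=1/2+1/n$. Let $\varsigma$ equal $(1,-1)$ on each pair, and take $x=\hat v=(\mathbf 1+\varsigma)/2$ and $z\sim N(0,I)$. Assumptions 1 and 2(a) hold.

The matrix $K$ is invertible by diagonal dominance, with $K\mathbf 1=d\mathbf 1$ and $K\varsigma=(2/n)\varsigma$. Hence
$$\sum_{i,j}(K^{-1})_{ij}\hat v_i^2\tilde u_j^2=\frac{\|\tilde u\|^2}{2d}+\frac{(\varsigma'z)(\mathbf 1'z)}2 .$$
Divided by the true variance $n/2$, this converges in law to $1+Z_1Z_2$, where $Z_1,Z_2$ are independent $N(0,1)$.

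## B Proof of Theorem 1

We use two representations of (1). For symmetric $H$, define the linear map
$$\mathcal R(H)=MHM-M\operatorname{diag}\{(MH)_{ii}/d_i\}M .$$
It vanishes on diagonal matrices, and on $\mu\mu'$ when $M\mu=0$. It also satisfies $\|\mathcal R(H)\|_F\le C\|H\|_F$. Put
$$R(b)=\mathcal R(bb')=Mbb'M-M\operatorname{diag}\{\psi(b)\}M.$$
Expanding the inner product gives the first representation:
$$S^2-\check\Sigma(x,z)=\langle R(x),R(z)\rangle. \tag{5}$$

Next, let $r_i=R(x)_{ii}=\hat v_i^2-(K\psi(x))_i$ and $D_r=\operatorname{diag}(r_i/d_i)$. Then
$$\check\Sigma(x,z)=z'Az,\qquad A=\tfrac12(D_rM+MD_r)+M\operatorname{diag}\{\psi(x)\}M. \tag{6}$$
The matrix $A$ depends on the data only through $x$, and
$$A_{ii}=\hat v_i^2,\qquad AP=\tfrac12MD_rP,\qquad PAP=0. \tag{7}$$
The matrix $K$ is symmetric and entrywise nonnegative, with row sums $d_i\le1$. It is therefore a contraction in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

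**Lemma 1.** *Let $b=\mu+\Gamma\zeta$ be regular, and let $O$ be the off-diagonal part of $\Omega$. For any nonzero vector $c$ and symmetric matrix $H$:*

(i) $E\{c'(b-\mu)\}^4\le C\|c\|^4$.

(ii) *The Kolmogorov distance between $c'(b-\mu)/\sqrt{c'\Omega c}$ and $N(0,1)$ is at most $C\|c\|^{-2}\{\sum_k(\Gamma'c)_k^4\}^{1/2}$.*

(iii) $\operatorname{Var}(b'Hb)\le C(\|H\|_F^2+\|H\mu\|^2)$.

(iv) *$\langle R(b),H\rangle$ has mean $\langle\mathcal R(O),H\rangle$ and variance at most $C(1+\|\mu\|_\infty^2)\|H\|_F^2$.*

*Proof.* Write $c'\Gamma\zeta=\sum_jX_j$, with one term for each independent group. Then $\sum_jEX_j^4\le C\sum_k(\Gamma'c)_k^4$, which gives (i). Part (ii) follows from the Berry–Esseen theorem and $\sum_jE|X_j|^3\le(c'\Omega c)^{1/2}(\sum_jEX_j^4)^{1/2}$.

For (iii), partition $T=\Gamma'H\Gamma$ and $\zeta$ by groups. The terms $\zeta_j'T_{jj}\zeta_j$ are independent, with second moments at most $L^3\|T_{jj}\|_F^2$. The terms $\zeta_j'T_{jl}\zeta_l$ with $j<l$ are uncorrelated, with variances $\|T_{jl}\|_F^2$. Moreover $\|T\|_F\le L\|H\|_F$, and the linear term $2\mu'H\Gamma\zeta$ has variance at most $4L\|H\mu\|^2$.

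The mean in (iv) follows from the properties of $\mathcal R$. For the variance we may replace $H$ by $MHM$. Then $\langle R(b),H\rangle=b'H_1b$, where
$$H_1=H-\tfrac12(D_HM+MD_H),\qquad D_H=\operatorname{diag}(H_{ii}/d_i).$$
Since $\|H_1\|_F\le C\|H\|_F$ and $H_1\mu=-MD_H\mu/2$, part (iii) applies. ∎

The next lemma treats three cases for a pair $(x,z)$ and a $\sigma$-field $\mathcal F$.

- **Case (a).** $x$ is $\mathcal F$-measurable, and $(x,z)$ satisfies Assumption 2(a) with conditioning on $\mathcal F$.
- **Case (b).** The same holds with $x$ and $z$ interchanged.
- **Case (c).** The law of $(x,z)$ lies in $\mathcal P_n(\delta_{x,n},\delta_{z,n})$, condition (i) of Theorem 2 holds, and $\mathcal F=\sigma(x)$.

**Lemma 2.** *Let $\Sigma_n=\operatorname{Var}(S\mid\mathcal F)$ and $g_i=1+\tilde u_i^2$. In each of the three cases,*
$$\Sigma_n\asymp_pn,\qquad \hat\Sigma_n\asymp_pn,\qquad S/\sqrt{\Sigma_n}\to_dN(0,1),\qquad \check\Sigma(x,z)=\Sigma_n+o_p(n), \tag{8}$$
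$$\sum_{i,j}A_{ij}^2g_ig_j+\sum_jg_j(APz)_j^2+\|A\tilde u\|^2=o_p(n^2), \tag{9}$$
$$\|\hat v\|_\infty+\|\tilde u\|_\infty=O_p(n^{1/4}),\qquad \|A\|=o_p(n^{3/4}). \tag{10}$$

*Proof.* In case (c), (2) and Lemma 1(i) give $\sum_i(x_i^4+\hat v_i^4)=O_p(n)$. The variable $\|\hat v\|^2$ has mean at least $\underline dn/L$ and variance $O(n)$. The mean of $z$ is bounded by $Ln^{1/4}$. So case (c) meets all the conditions of case (a), except that $\Gamma$ need not be diagonal.

*Proof of (10).* In every case, the assumptions and Lemma 1(i) give $\sum_i(\hat v_i^4+\tilde u_i^4)=O_p(n)$ and $\|x\|_\infty=o_p(\sqrt n)$. Hence $\|\psi(x)\|_\infty$ and $\|r\|_\infty$ are $o_p(n^{3/4})$. Now use (6).

*Proof of (8).* By symmetry it suffices to treat cases (a) and (c). Let $\mu,\Gamma,\Omega$ refer to $z$. Then $\Sigma_n=\hat v'\Omega\hat v\asymp_pn$.

The conditional mean of $\hat\Sigma_n$ is $\sum_i\hat v_i^2(M\Omega M)_{ii}$, which lies between $\underline d\|\hat v\|^2/L$ and $L\|\hat v\|^2$. Its conditional variance is at most $C\sum_i\hat v_i^4=O_p(n)$. Thus $\hat\Sigma_n\asymp_pn$.

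Asymptotic normality follows from Lemma 1(ii) once $\sum_k(\Gamma'\hat v)_k^4=O_p(n)$. This is immediate in case (a). In case (c), Lemma 1(i) applied to $x$ bounds the expectation of this sum by $C\sum_k\|\Gamma_{\cdot k}\|^4\le CL\operatorname{tr}\Omega=O(n)$. This step does not use (3).

Next, $\|\psi(x)\|^2\le C\sum_ix_i^2\hat v_i^2=O_p(n)$, and so $\|r\|^2=O_p(n)$. By (6) and (7),
$$\|A\|_F^2=O_p(n),\qquad \|A\mu\|^2\le C\|r\|^2\|\mu\|_\infty^2=o_p(n^2). \tag{11}$$
Lemma 1(iii) shows that $\check\Sigma(x,z)$ is within $o_p(n)$ of its conditional mean. By (5) and Lemma 1(iv), that mean is $\Sigma_n-\langle R(x),\mathcal R(O_z)\rangle$.

In case (a) we have $O_z=0$. In case (c), Lemma 1(iv) applied to $x$ gives
$$\langle R(x),\mathcal R(O_z)\rangle=\langle\mathcal R(O_x),\mathcal R(O_z)\rangle+O_p(n^{3/4}).$$
We bound the first term on the right in two ways. First, its absolute value is at most $Cn\sqrt{\delta_{x,n}\delta_{z,n}}$. Second, each $O\in\{O_x,O_z\}$ has $\|O\|\le L$ and $(MO)_{ii}=-(PO)_{ii}$, so that
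$$\|\mathcal R(O)-O\|_F\le C\|PO\|_F\le C\sqrt{q_n}.$$
As $\langle O_x,O_z\rangle=0$ by (3), its absolute value is also at most $C\sqrt{nq_n}$. The geometric mean of the two bounds is $Cn(\delta_{x,n}\delta_{z,n}q_n/n)^{1/4}=o(n)$.

*Proof of (9) in cases (a) and (c).* Lemma 1(i) and the Cauchy–Schwarz inequality give
$$E[g_ig_j\mid\mathcal F]\le C,\qquad E[g_j(APz)_j^2\mid\mathcal F]\le C\{(A\mu)_j^2+\|(AP)_{j\cdot}\|^2\}.$$
Also $E[\|A\tilde u\|^2\mid\mathcal F]\le L\|A\|_F^2$. Sum these bounds and use (11).

*Proof of (9) in case (b).* Now $z$ is $\mathcal F$-measurable and $A$ is random. Put $\nu=E[x\mid\mathcal F]$ and $\ell_n=1+\|\nu\|_\infty^2=o_p(n)$. Since $c'r=\langle R(x),\operatorname{diag}(c)\rangle$, parts (iv) and (i) of Lemma 1 give
$$E[(c'r)^2\mid\mathcal F]\le C\ell_n\|c\|^2,\qquad E[\psi_i(x)^2\mid\mathcal F]\le C\ell_n \tag{12}$$
for every $\mathcal F$-measurable $c$.

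By (6), $\|A_{i\cdot}\|^2\le Cr_i^2+C\sum_jM_{ij}^2\{r_j^2+\psi_j(x)^2\}$, which has conditional mean at most $C\ell_n$. The first sum in (9) is at most $\sum_ig_i^2\|A_{i\cdot}\|^2$. Its conditional mean is therefore at most $C\ell_n\sum_ig_i^2=o_p(n^2)$.

By (7) and (12), the conditional mean of the second sum is at most
$$C\ell_n\sum_{i,j}g_jM_{ij}^2(Pz)_i^2\le C\ell_n\Big(\sum_jg_j^2\Big)^{1/2}\Big(\sum_i(Pz)_i^4\Big)^{1/2}=o_p(n^2).$$
Finally, $\|A\tilde u\|^2\le C\sum_i\{r_i^2+\psi_i(x)^2\}\tilde u_i^2$, which has conditional mean at most $C\ell_n\|\tilde u\|^2=o_p(n^2)$. ∎

**Lemma 3.** *Suppose that $(x,z)$ satisfies (8)–(10), and let $e$ be any random vector with $\|e\|=O_p(1)$. If Steps 1–4 are applied to $(x,z+e)$, then $\check\Sigma_n=\Sigma_n+o_p(n)$ and $\sup_c|F_n^*(c)-\Phi(c)|=o_p(1)$.*

*Proof.* Put $\bar z=z+e$ and $\bar u=M\bar z$. By (9), $\|Az\|=o_p(n)$. Together with (10), this gives
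$$\check\Sigma(x,\bar z)-\check\Sigma(x,z)=2e'Az+e'Ae=o_p(n).$$
Also $\sum_i\hat v_i^2(Me)_i^2=O_p(\sqrt n)$, so $\sum_i\hat v_i^2\bar u_i^2\asymp_pn$ and $\check a_n=O_p(1)$.

We have $\bar u_i^2\le2(1+\|e\|^2)g_i$. By (10), we also have $\sum_jg_j(APe)_j^2\le\|g\|_\infty\|A\|^2\|e\|^2=o_p(n^2)$. Hence (9) implies
$$\sum_{i,j}A_{ij}^2\bar u_i^2\bar u_j^2+\sum_j\bar u_j^2(AP\bar z)_j^2=o_p(n^2). \tag{13}$$

The bootstrap score $S^*=\check a_n\sum_i\omega_i^*\hat v_i\bar u_i$ has bootstrap variance $\check\Sigma_n$. The diagonal terms of (13) give $\sum_i\hat v_i^4\bar u_i^4=o_p(n^2)$. By the Berry–Esseen theorem, the bootstrap law of $S^*/\check\Sigma_n^{1/2}$ converges to $N(0,1)$ in probability.

By (6) and (7), $\check\Sigma(x,z^*)=u^{*\prime}Au^*+2u^{*\prime}AP\bar z$. Its bootstrap mean is $\check a_n^2\sum_iA_{ii}\bar u_i^2=\check\Sigma_n$. Its bootstrap variance is at most $C(1+\check a_n^4)$ times the left side of (13). Therefore $\check\Sigma(x,z^*)/\check\Sigma_n\to1$ in bootstrap probability, in probability. The theorems of Slutsky and Pólya complete the proof. ∎

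*Proof of Theorem 1.* Under Assumption 2(a), apply Lemmas 2 and 3 to $(x,z^0)$ with $e=hx/\sqrt n$.

Under Assumption 2(b), let $\mathcal F=\sigma(z^0)$ and $\nu=E[x\mid\mathcal F]$. Apply the lemmas to $(x,z^0+h\nu/\sqrt n)$ with $e=h(x-\nu)/\sqrt n$. This pair falls under case (b), because $M\nu=0$ and $\|\nu\|_\infty/\sqrt n=o_p(1)$.

In both cases the observed score is $x'Mz^0+h\|\hat v\|^2/\sqrt n$, with $\|\hat v\|^2=O_p(n)$. The conclusions follow. ∎

## C Proofs of Theorems 2 and 3

The lower bounds use the second-moment method for mixtures (e.g., Ingster and Suslina, 2003). We split the sample at random. The regressor is dependent on one half and the errors are dependent on the other, so the scores are uncorrelated. The projection $M$ then couples the two halves.

For $\|\Delta\|\le1$, let $G(\Delta)$ be the centered Gaussian law of $(x,z)$ with $Exx'=Ezz'=I$ and $Exz'=\Delta$.

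**Lemma 4.** *Let $J=J_n$ have zero diagonal and $\|J\|\le1$. Fix $\lambda\in(0,1/2]$ and $\theta\in(0,1]$ with $1+9\lambda/\theta\le L$. There is a prior on centered laws of $(x,z)$ with the following two properties.*

(i) *With prior probability tending to one, the law belongs to $\mathcal P_n(\delta,\delta)$, where $\delta=81\lambda^2/\theta$.*

(ii) *The prior mixture is within $o(1)$ in total variation of the mixture of $G(tJ/\sqrt n)$ over $t\sim N(0,\lambda^2/(16\theta))$.*

*Proof.* Let $k=\lceil\theta n\rceil$. The prior draws $D=\operatorname{diag}(\iota)$, where the $\iota_i$ are i.i.d. Bernoulli$(1/2)$. Independently, it draws two $n\times k$ matrices $U_x,U_z$ whose pairs of corresponding columns are i.i.d. $G(J)$. Write $\bar D=I-D$. Given these draws, set
$$x=\sqrt{\lambda/k}\,DU_x\xi+(I-\lambda D)^{1/2}\xi_0,\qquad z=\sqrt{\lambda/k}\,\bar DU_z\eta+(I-\lambda\bar D)^{1/2}\eta_0 .$$
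Here $\xi,\eta$ are uniform on $\{-1,1\}^k$, the vectors $\xi_0,\eta_0$ are $N(0,I)$, and all four are independent.

Given the prior draws, $x$ and $z$ are independent, and $O_x$ and $O_z$ have disjoint supports. An $n\times k$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt k+s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So $\|U_x\|^2,\|U_z\|^2\le9n$ with probability tending to one. On this event, both covariance matrices have eigenvalues in $[1-\lambda,1+9\lambda/\theta]$. Their off-diagonal parts have squared Frobenius norm at most $k(9\lambda n/k)^2\le n\delta$. This proves (i).

For (ii), condition on $(\iota,\xi,\eta)$ instead and integrate out $U_x$ and $U_z$. The conditional law is exactly $G(\Delta_\iota)$, where
$$\Delta_\iota=4t_nDJ\bar D/\sqrt n,\qquad t_n=\lambda\sqrt n\,\xi'\eta/(4k).$$
The variable $t_n$ is independent of $\iota$ and converges in law to $N(0,\lambda^2/(16\theta))$. By Skorokhod's representation and dominated convergence, it suffices to treat a deterministic sequence $t_n\to t$. We must show that $E_\iota G(\Delta_\iota)$ is then within $o(1)$ of $G(\Delta_0)$, where $\Delta_0=tJ/\sqrt n$.

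Let $f_\Delta=dG(\Delta)/dG(0)$. If $\|\Delta_1\|$ and $\|\Delta_2\|$ are $O(n^{-1/2})$, a Gaussian integral gives
$$E_{G(0)}f_{\Delta_1}f_{\Delta_2}=\det(I-\Delta_1\Delta_2')^{-1}=\exp\{\langle\Delta_1,\Delta_2\rangle+O(1/n)\}. \tag{14}$$
For an independent copy $\tilde\iota$ of $\iota$,
$$\langle\Delta_\iota,\Delta_{\tilde\iota}\rangle=\frac{16t_n^2}{n}\sum_{i\ne j}J_{ij}^2\,\iota_i\tilde\iota_i(1-\iota_j)(1-\tilde\iota_j).$$
This variable is bounded and has mean $t_n^2\|J\|_F^2/n$. The rows and columns of $J$ have norm at most one, so changing one Bernoulli variable changes it by $O(1/n)$. By the Efron–Stein inequality, its variance is $O(1/n)$. It therefore equals $\|\Delta_0\|_F^2+o_p(1)$. The same argument applies to $\langle\Delta_\iota,\Delta_0\rangle$.

Expanding the square and using (14) now gives
$$E_{G(0)}\big(E_\iota f_{\Delta_\iota}-f_{\Delta_0}\big)^2=(1-2+1)\exp\{\|\Delta_0\|_F^2\}+o(1)=o(1).$$
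This implies (ii). ∎

*Proof of Theorem 2.*

(i) ⇒ (ii). Apply case (c) of Lemma 2, and Lemma 3 with $e=0$. The rejection probability tends to $\alpha$ along every sequence of laws in the class, and hence uniformly.

(ii) ⇒ (iii). Under $G(0)$ we have $\Sigma_n=\|\hat v\|^2=(n-q_n)(1+o_p(1))$. By Theorem 1, the test of Steps 1–5 agrees with OLS.

(iii) ⇒ (i). Suppose that (i) fails. All three factors are bounded, so along a subsequence each is at least some $c>0$. Apply Lemma 4 with $\theta=1$ and $J=M-\operatorname{diag}(d_i)$. Choose $\lambda\le1/2$ small enough that $1+9\lambda\le L$ and $81\lambda^2\le c$. If $\phi_n$ is as in (iii), then along the subsequence
$$\limsup_nE_tE_{G(tJ/\sqrt n)}\phi_n\le\alpha,\qquad t\sim N(0,\lambda^2/16). \tag{15}$$

Fix $t$ and put $\Delta=tJ/\sqrt n$. By (14), $f_\Delta$ has a bounded second moment. The Cauchy–Schwarz inequality then gives $E_{G(\Delta)}|\phi_n-\phi_n^0|\to0$.

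Under $G(\Delta)$ we can write $z=\Delta'x+(I-\Delta'\Delta)^{1/2}\varepsilon$, with $\varepsilon\sim N(0,I)$ independent of $x$. The first part contributes $\operatorname{tr}(M\Delta)+O_p(1)$ to $S$. Given $x$, the second contributes a centered normal variable with variance $(n-q_n)(1+o_p(1))$. Moreover,
$$\operatorname{tr}(MJ)=\sum_id_i(1-d_i)\ge\underline d\,q_n .$$
Along a further subsequence, $\operatorname{tr}(MJ)/\sqrt{n(n-q_n)}$ converges to some $\tau>0$, and so $S/\sqrt{n-q_n}\to_dN(t\tau,1)$. By dominated convergence, the expectation in (15) tends to
$$2\Phi\big(-c_\alpha/\sqrt{1+\lambda^2\tau^2/16}\big)>\alpha.$$
This contradicts (15). ∎

*Proof of Theorem 3.* Let $D_P=\operatorname{diag}\{1/(2P_{ii})\}$ and
$$J=(\underline p/2)(I-PD_P-D_PP).$$
This matrix has zero diagonal and norm at most $(\underline p/2)(1+1/\underline p)\le1$. Apply Lemma 4 with $\lambda=1/2$ and $\theta=9/L$. The mixing variable is $t=\sqrt LZ/24$, and we put $h=\underline p\,t/2=\underline p\sqrt LZ/48$.

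Extend the prior by adding independent means $\nu,\mu\sim N(0,L^2P/4)$ to $x$ and $z$. The variable $n^{-1}\sum_i\mu_i^4$ has mean at most $3L^4/16$. By the Gaussian Poincaré inequality, its variance is $O(1/n)$. So both means satisfy (2) with probability tending to one.

Put $\Lambda=I+L^2P/4$. Up to $o(1)$ in total variation, the null mixture is now the mixture over $h$ of the centered Gaussian laws $Q_h^0$ with
$$Exx'=Ezz'=\Lambda,\qquad Exz'=h(I-PD_P-D_PP)/\sqrt n .$$
Hence $\limsup_nE_hE_{Q_h^0}\phi_n\le\alpha$.

For fixed $h$, mix the alternatives (4) over $W\pi=\nu$ and $W\gamma=\mu-h\nu/\sqrt n$. These means also satisfy (2) with probability tending to one. Now $z=\mu+hV/\sqrt n+u$, so the mixture is the centered Gaussian law $Q_h^1$ with
$$Exx'=\Lambda,\qquad Ezz'=\Lambda+h^2I/n,\qquad Exz'=hI/\sqrt n .$$
Hence $\Pi_n(h)\le E_{Q_h^1}\phi_n+o(1)$.

It remains to compare $Q_h^0$ and $Q_h^1$. Multiply $x$ and $z$ by $\Lambda^{-1/2}$. Both joint covariance matrices are then within $O(n^{-1/2})$ of the identity in operator norm. Since $\|\Lambda^{-1/2}P\|_F\le2\sqrt n/L$ and $\|D_P\|\le1/(2\underline p)$, their difference has Frobenius norm
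$$\rho_n\le\frac{2\sqrt2\,|h|}{L\underline p}+\frac{h^2}{\sqrt n}.$$
The Kullback–Leibler divergence between the two laws is therefore at most $(1/4+o(1))\rho_n^2$. By Pinsker's inequality, their total variation distance is at most $|h|/(L\underline p)+o(1)=|Z|/(48\sqrt L)+o(1)$. Integrating over $Z$, with dominated convergence and $E|Z|\le1$, proves the theorem. ∎

For the sharpness claim after Theorem 3, recall that the normal limit in (8) was obtained without (3), and that $\Sigma_n\le L\|\hat v\|^2$. The test $1\{|S|>c_\alpha\sqrt L\|\hat v\|\}$ therefore has asymptotic level $\alpha$. Under (4), its power is at least $\Phi(|h|\sqrt{\underline d}-c_\alpha\sqrt L)-o(1)$.

## D Proof of Proposition 1

Assumptions 1 and 2(b) hold, so the last claim follows from Theorem 1.

Within each unit we have $d_i=2/3$,
$$\tilde u_j=f_j(1-\kappa)(-2,1,1)/3,\qquad (E\hat v_{j1}^2,E\hat v_{j2}^2,E\hat v_{j3}^2)=(2,1,1).$$
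The units are i.i.d. and bounded. Hence
$$S/\sqrt N\to_dN\big(0,\,2(1-\kappa)^2\big),\qquad \acute\Sigma_n/N\to_p(1-\kappa)(1-2\kappa),$$
and $\hat\Sigma_n/N$ has a positive limit. Since $\hat\beta_n=O_p(n^{-1/2})$, using unrestricted residuals changes $\acute\Sigma_n$ by $O_p(\sqrt n)$. The $t$-ratio of Jochmans therefore converges to $N\big(0,\,2(1-\kappa)/(1-2\kappa)\big)$. This gives the stated limit for normal critical values.

Li's test compares the same ratio with a bootstrap critical value. The factor $a_n$ converges to a positive constant. With probability tending to one, the bootstrap score has variance $\acute\Sigma_n$, and its summands are independent with bounded fourth moments. Up to a term of order $\sqrt n$, the bootstrap variance estimate is a sum of $N$ conditionally independent terms with bounded variances and total mean $a_n^2\hat\Sigma_n=\acute\Sigma_n$. The bootstrap $t$-ratio thus converges to $N(0,1)$ in probability. The bootstrap critical value tends to $c_\alpha$, and the limiting rejection probability is the same. ∎
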